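# WHEN DOES PRECONDITIONING THE LAYERS PRECONDITION THE NETWORK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preconditioning layer (PC-layer) applies an odd polynomial $g$ to the singular values of a spectrally normalized weight matrix. The hope is that better conditioned weights give a better conditioned input-output Jacobian. We study this for fully connected linear and leaky-ReLU nets without biases. For worst-case weights the hope fails: every nonlinear PC polynomial makes some perfectly conditioned three-layer net arbitrarily ill-conditioned. For independent, rotation-invariant weights, the answer is governed by the inequality $0\le xg'(x)\le g(x)$ on $[0,1]$. It holds if and only if PC-layers, rescaled to preserve Frobenius norms, never increase the expectation of a convex function of the Jacobian's Gram matrix. It also holds if and only if adding PC-layers to any subset of the layers of an equal-width net never increases the expected log condition number. At Gaussian initialization it ensures that no positive moment of the condition number increases, for all widths and depths. Finally, in each degree we find the polynomial satisfying the inequality that amplifies small singular values the most.

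## 1 INTRODUCTION

The spectrum of the input-output Jacobian is a standard indicator of how easily a deep net can be trained (Pennington et al., 2017). Fang et al. (2021) control it indirectly. Their PC-layer flattens the spectrum of each weight matrix with a low-degree polynomial. Wang et al. (2026) have since carried the method from GANs to language models.

The analysis in these papers passes from layers to the network through products of extreme singular values. Such a product is only a bound, and improving a bound need not improve the quantity it bounds. Distortions in different layers can cancel, and preconditioning can destroy the cancellation. We therefore ask: *which polynomials improve the conditioning of the network itself?*

The answer is a condition familiar from the theory of taxation. The polynomial must preserve the order of the singular values, and it must take proportionally more from larger ones. We call such polynomials *progressive*.

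**Summary of contributions.** We show that no nonlinear PC polynomial is safe for all weights (Claim 2.1). For independent rotation-invariant weights, we prove that the safe polynomials are exactly the progressive ones, in the three senses of Theorem 1. For the condition number at arbitrary widths, we prove an exact comparison at Gaussian initialization, and a comparison up to a depth-independent term for other rotation-invariant weights (Theorem 2). We then determine the progressive polynomial of largest gain in every degree (Theorem 3). The positive results concern random weights, and make no claim about training trajectories.

### 1.1 RELATED WORK

Fang et al. (2021), Wang et al. (2026) and Baek (2025) relate layers to networks by products of layerwise bounds. The closest results on the actual spectrum are asymptotic. At infinite width, Pennington et al. (2018) compute the variance of the squared singular values of the Jacobian and show that orthogonal weights minimize it. At infinite depth, Newman (1986) computes the Lyapunov exponents of rotation-invariant products. Our comparisons hold at every finite width and depth, cover whole classes of convex statistics, and come with a converse. We know of no earlier comparison of this kind for PC-layers.

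Several tools are borrowed. That progressive maps reduce inequality in the sense of majorization is due to Fellman (1976) and Jakobsson (1976). The sign-flip argument for activations follows Hanin & Nica (2020). The commutation of rotation-invariant factors is Gelfand's trick, developed for rectangular products by Ipsen & Kieburg (2014). Theorem 2 uses an auxiliary fact about a single Gaussian matrix, which we derive from Bourgade & Yau (2017) and for which we claim no novelty. Related monotonicity properties appear in Carter & Srivastava (1977) and Tsai (2016). For majorization, see Marshall et al. (2011).

Polynomials that flatten a single matrix are optimized by Amsel et al. (2025) and Grishina et al. (2025). The upper bound in Theorem 3 is the known extremal bound for monotone polynomials (Klurman, 2012). The new point there is that the extremal polynomial is progressive.

### 1.2 NOTATION AND DEFINITION

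A *PC polynomial* is $g(x)=xp(x^2)$ with $p>0$ on $[0,1]$. It acts on matrices by $g(A)=p(AA^T)A$. With $A=W/\|W\|_2$, we define
$$\mathrm{PC}(W)=\frac{\|W\|_F}{\|g(A)\|_F}\,g(A).$$
The scalar factor affects neither condition numbers nor activation patterns. It matters only in Theorem 1(b).

A net has weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$, $l=1,\dots,L$, and activation $\rho(t)=\max(t,\alpha t)$ with $0<\alpha\le1$. The case $\alpha=1$ is a linear net. At a fixed input $x\ne0$, set $h_1=W_1x$ and $h_l=W_l\rho(h_{l-1})$. The Jacobian is
$$J=W_LD_{L-1}W_{L-1}\cdots D_1W_1,\qquad D_l=\mathrm{diag}(\rho'(h_l)).$$
We write $\bar J$ for the Jacobian after $W_l$ is replaced by $\mathrm{PC}(W_l)$ in a chosen set of layers. Let $r=\min_l d_l$ and $m_l=\min(d_{l-1},d_l)$.

For a matrix $M$, let $\ell(M)$ list the logarithms of its nonzero singular values in nonincreasing order. Let $\kappa(M)$ be the ratio of the largest of these singular values to the smallest. For a vector $s$, we write $e^s$ for $\mathrm{diag}(e^{s_i})$.

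A random matrix $W$ is *isotropic* if $O_1WO_2$ has the same law as $W$ for all orthogonal $O_1,O_2$. A *Gaussian* matrix has i.i.d. centered normal entries. In a *random net*, the $W_l$ are independent, isotropic and almost surely of full rank, with $\mathbb E\|W_l\|_F^2<\infty$. Gaussian and Haar-orthogonal initialization are examples. The Jacobian of a random net has rank $r$ almost surely.

## 2 CAN PRECONDITIONING HURT?

It can, and three layers of width two suffice.

**Claim 2.1** *Let $g$ be a nonlinear PC polynomial. There is $c>0$ such that, for every $\epsilon\in(0,1)$, some linear net with three $2\times2$ layers, all preconditioned, satisfies*
$$\kappa(J)=1,\qquad \kappa(\bar J)\ge c\,\epsilon^{-2},\qquad \kappa(W_1)\kappa(W_2)\kappa(W_3)\le c^{-1}\epsilon^{-2}.$$

See Appendix A for the proof. The preconditioned net is thus as bad, up to a constant, as the product bound for the original weights permits. The example aligns the singular vectors of different layers. We next remove such alignment by taking random weights.

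## 3 PROGRESSIVE PRECONDITIONING

We introduce the two basic notions in Sec. 3.1. We characterize the safe polynomials in Sec. 3.2, treat unequal widths in Sec. 3.3, and discuss adaptive schemes in Sec. 3.4.

### 3.1 PRELIMINARY: PROGRESSIVE POLYNOMIALS AND SPREADS

A PC polynomial is *progressive* if
$$0\le xg'(x)\le g(x)\qquad\text{for all }x\in[0,1].\tag{1}$$
Equivalently, $g$ is nondecreasing and $g(x)/x$ is nonincreasing on $(0,1]$.

For nonincreasing vectors $s',s$, we say that $s'$ is *flatter* than $s$ if $s-s'$ is also nonincreasing. Condition (1) says that $t\mapsto\log g(e^t)$ has slope in $[0,1]$. Hence for progressive $g$, the vector $\ell(\mathrm{PC}(W))$ is flatter than $\ell(W)$.

A *spread* is a convex function $F:\mathbb R^r\to[0,\infty)$ that is unchanged by permuting the coordinates or by adding a common constant to them. We write $F(M)$ for $F(\ell(M))$. Examples are $\log\kappa$, the powers $\kappa^q$ for $q>0$, the tail functionals $(\log\kappa-t)_+$, and the Frobenius condition number $\|M\|_F\|M^+\|_F$. Expectations are allowed to be $+\infty$.

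### 3.2 WHICH POLYNOMIALS ARE SAFE?

**Theorem 1** *For a PC polynomial $g$, the following are equivalent. Statements (b)–(d) range over all depths and all sets of preconditioned layers.*

*(a) $g$ is progressive.*

*(b) For every random net, of any widths, and every real-valued convex function $\phi$ on symmetric matrices,*
$$\mathbb E\,\phi(\bar J^T\bar J)\le\mathbb E\,\phi(J^TJ).$$

*(c) For every random net whose preconditioned layers have $m_l=r$, and every spread $F$,*
$$\mathbb E\,F(\bar J)\le\mathbb E\,F(J).$$

*(d) For every linear random net of equal widths, $\mathbb E\log\kappa(\bar J)\le\mathbb E\log\kappa(J)$.*

See Appendix C for the proof. Statement (c) covers equal widths, and also alternating widths such as $d,4d,d,4d,\dots$.

By Strassen (1965), statement (b) means that the two Gram matrices can be coupled so that
$$\mathbb E[J^TJ\mid\bar J^T\bar J]=\bar J^T\bar J.$$
In other words, *the original Gram matrix is the preconditioned one plus mean-zero noise*. For any fixed matrix $X$, the expected largest eigenvalue of $X^TJ^TJX$ cannot rise under preconditioning, and the expected smallest eigenvalue cannot fall.

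For a linear net with data $X$, the neural tangent kernel with respect to the effective weight of layer $l$ is $B^TB\otimes CC^T$, where $B=W_{l-1}\cdots W_1X$ and $C=W_L\cdots W_{l+1}$. The two factors are independent. Applying (b) to each in turn gives the same convex comparison for every such kernel.

### 3.3 THE CONDITION NUMBER AT UNEQUAL WIDTHS

The condition number is not a convex function of the Gram matrix, so (b) does not control it. The argument for (c) does not apply to a layer with $m_l>r$, because the signal occupies only a random subspace of that layer. We handle such layers by separating a Gaussian factor from the rest of the net.

**Theorem 2** *Let $g$ be progressive. Consider a random net of any depth and widths, with any set of preconditioned layers.*

*(a) If the weights are Gaussian, then $\mathbb E F(\bar J)\le\mathbb EF(J)$ for every spread $F$. In particular,*
$$\mathbb E\log\kappa(\bar J)\le\mathbb E\log\kappa(J),\qquad \mathbb E\,\kappa(\bar J)^q\le\mathbb E\,\kappa(J)^q\quad(q>0).$$

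*(b) If $X\in\mathbb R^{d_0\times n}$ is Gaussian, independent of the weights, and $n\le r$, then $\mathbb EF(\bar JX)\le\mathbb EF(JX)$ for every spread $F$ on $\mathbb R^n$.*

*(c) Suppose some preconditioned layer has $m_l>r$, and let $m_*$ be the least such $m_l$. Then*
$$\mathbb E\log\kappa(\bar J)\le\mathbb E\log\kappa(J)+\log\frac{m_*}{m_*-r+1}+2.258.$$

See Appendix D for the proof. Parts (b) and (c) allow arbitrary isotropic weights. For a linear net, $JX$ in (b) is the output on a Gaussian batch. The extra term in (c) depends neither on the depth nor on the weights, and it is below $3$ when $m_*\ge2r$.

### 3.4 FIXED AND ADAPTIVE PRECONDITIONING

The proofs of these inequalities use only that each new spectrum is flatter than the old one. They therefore remain valid if each layer selects its own progressive polynomial by looking at its own singular values. This covers both the fixed and the adaptive scheme of Fang et al. (2021), provided the polynomials are progressive.

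The same tools show that among all random nets of given widths, semi-orthogonal weights minimize $\mathbb EF(J)$ for every spread $F$ (Appendix B).

## 4 FINDING PROGRESSIVE POLYNOMIALS

Normalize $g(1)=1$, and call $g'(0)$ the *gain*. As $\kappa(W)\to\infty$, a progressive $g$ divides the condition number of $W$ by a factor tending to its gain. How large can the gain be?

Fix $k\ge1$. Put $n=k+1$ and $N=n(n+1)$, and let $P_n$ be the Legendre polynomial. Define
$$g_k^\star(x)=\int_0^xq_k(t)\,dt,\qquad
q_k(t)=\begin{cases}P_n(t)^2/t^2,&k\text{ even},\\[2pt](1-t^2)P_n'(t)^2/(Nt^2),&k\text{ odd}.\end{cases}$$

**Theorem 3** *The polynomial $g_k^\star$ is progressive, and $g_k^\star(1)=1$. Among progressive polynomials of degree at most $2k+1$ with $g(1)=1$, it is the unique one of largest gain. That gain is $P_n'(0)^2$ for even $k$ and $NP_n(0)^2$ for odd $k$. It is asymptotic to $(2k+1)/\pi$.*

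See Appendix E for the proof. Table 1 compares these polynomials with the least-squares fits listed by Wang et al. (2026). The cubic is the classical Newton–Schulz step.

| Degree | $g_k^\star(x)$ | Gain | Gain of fit | A negative slope of the fit |
|---|---|---|---|---|
| 3 | $(3x-x^3)/2$ | 1.500 | 1.507 | $g'(1)=-0.014$ |
| 5 | $(9x-10x^3+5x^5)/4$ | 2.250 | 2.083 | $g'(1)=-0.046$ |
| 7 | $(45x-85x^3+91x^5-35x^7)/16$ | 2.813 | 2.909 | $g'(1/\sqrt2)\approx-0.158$ |
| 9 | $(225x-700x^3+1358x^5-1260x^7+441x^9)/64$ | 3.516 | 3.625 | $g'(1)=-0.120$ |

**Table 1:** Optimal progressive polynomials on $[0,1]$, and the published fits.

**The guarantee costs little.** None of the four fits is progressive, so each fails (b)–(d) of Theorem 1 on some net. The violations are small and the counterexamples are specially built, so this says nothing against their empirical performance. With exact spectral normalization, the progressive replacements retain at least 96% of the gain at the same degree. To allow the 10% margin that the fits leave for errors in the norm estimate, one can use $g_k^\star(x/1.1)$, at a corresponding cost in gain.

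## 5 CONCLUSION

Preconditioning every layer can ruin the conditioning of a network. For independent isotropic weights, condition (1) is necessary and sufficient to rule this out on average, in the senses of Theorem 1. We have not determined whether the additive term in Theorem 2(c) can be removed for non-Gaussian weights. Our comparisons also do not cover trained weights, convolutions, skip connections, or the derivative of the PC-layer itself.

## REFERENCES

N. Amsel, D. Persson, C. Musco, R. Gower. The Polar Express. arXiv:2505.16932, 2025.

J. Baek. Chebyshev moment regularization (CMR): condition-number control with moment shaping. arXiv:2510.21772, 2025.

P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*, 2017. arXiv:1312.1301.

E. Carter, M. Srivastava. Monotonicity of the power functions of modified likelihood ratio criterion for the homogeneity of variances and of the sphericity test. *J. Multivariate Anal.*, 1977.

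Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.

T. Fang, A. Schwing, R. Sun. Precondition layer and its use for GANs. Preprint, 2021.

J. Fellman. The effect of transformations on Lorenz curves. *Econometrica*, 1976.

E. Grishina, M. Smirnov, M. Rakhuba. Accelerating Newton–Schulz iteration for orthogonalization via Chebyshev-type polynomials. arXiv:2506.10935, 2025.

B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

J. Ipsen, M. Kieburg. Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. *Phys. Rev. E*, 2014.

U. Jakobsson. On the measurement of the degree of progression. *J. Public Econ.*, 1976.

O. Klurman. V. Markov's problem for monotone polynomials. arXiv:1205.0846, 2012.

A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

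C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 1986.

J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.

J. Pennington, S. Schoenholz, S. Ganguli. The emergence of spectral universality in deep networks. *AISTATS*, 2018.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. *Probab. Theory Related Fields*, 2016.

S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, R. Sun. PC layer: polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.

## A PROOF OF CLAIM 2.1

Choose $a\in(0,1)$ with $p(a^2)\ne p(1)$. Let
$$W_1=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad W_2=\frac12\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix},\qquad W_3=c_0(W_2W_1)^{-1},$$
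where $c_0>0$ makes $\|W_3\|_2=1$. Then $J=c_0I$, and the product of the three condition numbers is at most $(a\epsilon)^{-2}$. Up to a scalar,
$$\bar J=p(W_3W_3^T)\,Y\,p(W_1^2),\qquad Y=W_1^{-1}p(W_2^2)W_1.$$
We have $\det Y=p(1)p(a^2)$ and $Y_{21}=(p(1)-p(a^2))/(2\epsilon)$. So $\kappa(Y)=\|Y\|_2^2/\det Y$ is at least a positive constant times $\epsilon^{-2}$. Each outer factor has condition number at most $\max_{[0,1]}p/\min_{[0,1]}p$, which proves the claim. ∎

## B PRODUCTS OF ISOTROPIC MATRICES

An isotropic matrix has the law of $Ue^sV^T$, where $U,V,s$ are independent and $U,V$ are Haar frames, that is, uniformly random matrices with orthonormal columns. A PC-layer changes only $s$. The preconditioned net is therefore again a random net.

### B.1 REMOVING THE ACTIVATIONS

**Lemma B.1** *In a random net, the law of $J$ is unchanged if the $D_l$ are replaced by independent diagonal matrices, uniform over those with entries in $\{\alpha,1\}$ and independent of the weights.*

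*Proof.* Let $S_1,\dots,S_{L-1}$ be independent uniform diagonal sign matrices, and let $S_0,S_L$ be identities. The weights $S_lW_lS_{l-1}$ have the same joint law as the $W_l$. Let $D_l'$ be the activation matrices of this new net.

Diagonal matrices commute, so the new Jacobian is $W_LD'_{L-1}\cdots D_1'W_1$. The new preactivations are $S_lz_l$, where $z_l=W_lD_{l-1}'\cdots D_1'W_1x$. By isotropy and $\alpha>0$, all their coordinates are almost surely nonzero. The vector $z_l$ is determined by the weights and $S_1,\dots,S_{l-1}$. Given these, $D_l'=\mathrm{diag}(\rho'(S_lz_l))$ is uniform. ∎

Each activation matrix sits between two isotropic weights, so we may multiply it on both sides by independent Haar matrices. From now on it is simply another isotropic square factor, whose law does not depend on the PC-layers.

### B.2 A COMMUTATIVE CONVOLUTION

For probability laws $\mu,\eta$ on nonincreasing vectors in $\mathbb R^r$, let $\mu*\eta$ be the law of $\ell(e^YOe^Z)$. Here $Y\sim\mu$, $Z\sim\eta$ and the Haar matrix $O\in O(r)$ are independent. This operation is associative by Haar invariance and commutative by transposition. Its identity is $\delta_0$. We say that $\mu$ *divides* $\mu*\eta$.

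Write $\mathcal L(M)$ for the law of $\ell(M)$. Suppose $M\in\mathbb R^{q'\times q}$ has rank at least $r$, and $Z\in\mathbb R^{q\times r}$ has rank $r$. Let $O\in O(q)$ be Haar and let $V$ be a Haar $q\times r$ frame, with all four independent. Then
$$\mathcal L(MOZ)=\mathcal L(MV)*\mathcal L(Z).\tag{2}$$
Indeed, if $Z=Qe^zR^T$ is a thin SVD, then $OQ$ has the law of $VO'$ with $O'$ Haar in $O(r)$. Taking a thin SVD of $MV$ gives (2).

For $q\ge m\ge r$ and $s\in\mathbb R^m$, define three laws:

- $\mu(s)=\mathcal L(e^sV)$, where $V$ is a Haar $m\times r$ frame. If $m=r$, this is $\delta_s$.
- $\beta_{q,m}$ is the law of $\ell$ for the first $m$ rows of a Haar $q\times r$ frame.
- $\gamma_m=\mathcal L(G)$, where $G$ is a standard Gaussian $m\times r$ matrix.

Equation (2) gives
$$\mathcal L(e^sG)=\mu(s)*\gamma_m,\qquad \gamma_m=\beta_{q,m}*\gamma_q.\tag{3}$$

Consider a chain of independent isotropic full-rank matrices $M_j\in\mathbb R^{q_j\times q_{j-1}}$, $j=1,\dots,K$, with all $q_j\ge q_0=r$. Put $k_j=\min(q_{j-1},q_j)$. Conditionally on $s_j=\ell(M_j)$, repeated use of (2) gives
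$$\mathcal L(M_K\cdots M_1)=\mathop{\ast}_{j=1}^K\big(\beta_{q_{j-1},k_j}*\mu(s_j)\big).\tag{4}$$

For a general net, choose $t$ with $d_t=r$. Put $J^+=W_LD_{L-1}\cdots W_{t+1}$ and $J^-=(W_tD_{t-1}\cdots W_1)^T$. Both are chains that start in dimension $r$, and
$$\mathcal L(J)=\mathcal L(J^+)*\mathcal L(D_t)*\mathcal L(J^-).\tag{5}$$
Factors that do not exist when $t=0$ or $t=L$ are omitted. Thus, conditionally on $s_l=\ell(W_l)$,
$$\mathcal L(J)=\eta*\mu(s_1)*\cdots*\mu(s_L),\tag{6}$$
where $\eta$ depends only on the widths and $\alpha$.

### B.3 AN ORDER PRESERVED BY CONVOLUTION

Write $\mu\preceq\mu'$ if $\int F\,d\mu\le\int F\,d\mu'$ for every spread $F$.

**Lemma B.2** *(i) If $y'\in\mathbb R^r$ is flatter than $y$, then $\delta_{y'}\preceq\delta_y$. Also $\delta_0\preceq\mu$ for every $\mu$. (ii) If $\mu\preceq\mu'$, then $\mu*\eta\preceq\mu'*\eta$ for every $\eta$.*

*Proof.* (i) Let $\bar y$ be the mean of the coordinates of $y$. The identity
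$$\sum_{a\le k}(y_a-\bar y)=\frac1r\sum_{a\le k<b}(y_a-y_b)$$
shows that the centered $y$ majorizes the centered $y'$. A symmetric convex function respects majorization. Finally, $0$ is flatter than every nonincreasing vector.

(ii) Fix an invertible $r\times r$ matrix $M$. In terms of exterior powers,
$$\sum_{a\le k}\ell_a(e^yM)=\max_{\|w\|=1}\frac12\log\sum_{|I|=k}e^{2\sum_{i\in I}y_i}\big((\wedge^kM)w\big)_I^2 .$$
This is convex in $y$, and it is affine when $k=r$. Hence, for $\theta\in[0,1]$, the vector $\ell(e^{\theta y+(1-\theta)y'}M)$ is majorized by $\theta\ell(e^yM)+(1-\theta)\ell(e^{y'}M)$. It follows that $y\mapsto F(e^yM)$ is convex for every spread $F$.

For fixed $z$, the function $F_z(y)=\mathbb E_OF(e^yOe^z)$ is therefore finite and convex. It is invariant under shifts, and under permutations by Haar invariance. So it is a spread, and $\int F_z\,d\mu\le\int F_z\,d\mu'$. Integrating over $z\sim\eta$ proves (ii). ∎

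Since $\mu(0)=\delta_0$, this lemma and (6) also prove the optimality of semi-orthogonal weights stated in Sec. 3.4.

## C PROOF OF THEOREM 1

**(a) implies (b).** By Lemma B.1, it suffices to precondition one factor in a product of independent matrices. Condition on the other factors and on the $m$ singular values of this one, collected in a diagonal matrix $\Sigma$. The product has the form $CO_1\Sigma O_2B$, with $C,B$ fixed and $O_1,O_2$ independent Haar matrices in $O(m)$.

Put $K=(C^TC)^{1/2}$ and $Y=KO_1\Sigma$. Since $Y$ is square, $Y^TY$ and $YY^T$ are orthogonally similar. The matrix $O_2$ absorbs this similarity, so
$$J^TJ=B^TO_2^TY^TYO_2B\ \overset{d}{=}\ Z^T\Sigma^2Z,\qquad Z=O_1^TKO_2B.$$
The right side is linear in $\Sigma^2$, and the law of $Z$ is invariant under row permutations. Thus $\mathbb E\phi(J^TJ)$ is a symmetric convex function of the squared singular values $\sigma_i^2$.

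By (1), the new values $\bar\sigma_i^2$ are nonincreasing in $i$, and $\bar\sigma_i^2/\sigma_i^2$ is nondecreasing. The two sequences have the same sum. So $\bar\sigma_i^2-\sigma_i^2$ changes sign at most once, from negative to positive, and $(\sigma_i^2)$ majorizes $(\bar\sigma_i^2)$. This gives the conditional inequality. We may average it because $\phi$ has an affine minorant and $\mathbb E\|J\|_F^2<\infty$.

**(a) implies (c), and (c) implies (d).** When $m_l=r$, the factor $\mu(s_l)$ in (6) is $\delta_{s_l}$. Apply Lemma B.2 to one preconditioned layer at a time, and then average over the singular values. Statement (d) is a special case of (c).

**Each of (b) and (d) implies (a).** Suppose $g$ is not progressive. Then $g$ decreases somewhere or $g(x)/x$ increases somewhere. In either case there are $a,b\in(0,1]$ with
$$g(b)/g(a)>\max(1,b/a).\tag{7}$$

To refute (b), take one isotropic $m\times m$ layer. Give it one singular value $1$, $k$ singular values $b$, and all others $a$. Let $\phi$ be the sum of the $k$ largest eigenvalues. Then $\phi(J^TJ)\le1+k\max(a,b)^2$. As $m\to\infty$, the scalar factor in the PC-layer tends to $a/g(a)$, so
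$$\liminf_{m\to\infty}\phi(\bar J^T\bar J)\ge k\,a^2g(b)^2/g(a)^2.$$
By (7), this is the larger quantity when $k$ is large.

To refute (d), take two isotropic $m\times m$ layers and precondition only the second. Give $W_1$ the singular values $(\tau,1,\dots,1)$ and $W_2$ the singular values $(1,a,a,b,\dots,b)$. Let $u$ be the left singular vector of $W_1$ belonging to $\tau$. For invertible $M$,
$$\lim_{\tau\to\infty}\kappa(MW_1)/\tau=\|Mu\|\;\|(I-uu^T)M^{-1}\|_2 .$$
The logarithm of $\kappa(MW_1)/\tau$ is bounded in absolute value by $\log\kappa(M)$, so we may take expectations of logarithms in this limit.

For $M=W_2$, the second factor is at most $1/\min(a,b)$. For $M=g(W_2)$, it is at least $1/g(a)$: the inverse stretches a two-dimensional subspace by $1/g(a)$, and some nonzero vector in that subspace has its image orthogonal to $u$.

As $m\to\infty$, $\mathbb E\log\|Mu\|$ tends to $\log b$ and $\log g(b)$ in the two cases, by bounded convergence. Therefore
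$$\liminf_{m\to\infty}\ \lim_{\tau\to\infty}\big[\mathbb E\log\kappa(\bar J)-\mathbb E\log\kappa(J)\big]\ge\log\frac{g(b)}{g(a)}-\log\max(1,b/a)>0.\qquad∎$$

## D PROOF OF THEOREM 2

### D.1 ONE LAYER WITH A GAUSSIAN FACTOR

We use the following result of Bourgade & Yau (2017, Theorems 2.3 and 3.1). Let $H_t$ be real symmetric matrix Brownian motion, started at a matrix with simple spectrum. Its eigenvalues $\lambda_1(t)>\dots>\lambda_m(t)$ almost surely never collide. Let $u_i(t)$ be its unit eigenvectors. For a fixed vector $v$, the conditional expectations $f_i(t)=\mathbb E[\langle v,u_i(t)\rangle^2\mid\lambda(\cdot)]$ satisfy
$$\dot f_i=\sum_{j\ne i}c_{ij}(f_j-f_i),\qquad c_{ij}=\frac{c}{(\lambda_i-\lambda_j)^2},\tag{8}$$
where $c>0$ depends only on the normalization.

**Lemma D.1** *Let $A,B,\Xi$ be diagonal $m\times m$ matrices with nonincreasing diagonals. Suppose $U=(u_1,\dots,u_m)\in O(m)$ has density proportional to $\exp\mathrm{tr}(AUBU^T)$ with respect to Haar measure. Then $\mathbb E\,u_i^T\Xi u_i$ is nonincreasing in $i$.*

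*Proof.* By continuity, assume that $A$ has simple spectrum. Start $H_t$ at $A$, normalized so that $H_1$ has density proportional to $\exp(-\frac12\|H-A\|_F^2)$. By linearity, $f_i=\mathbb E[u_i(t)^T\Xi u_i(t)\mid\lambda(\cdot)]$ satisfies (8), with $f_i(0)=\Xi_{ii}$.

The differences $\Delta_i=f_i-f_{i+1}$ satisfy a linear system with continuous coefficients. In the equation for $\dot\Delta_i$, the coefficient of $\Delta_k$ is
$$\sum_{j\le k}(c_{ij}-c_{i+1,j})\quad\text{if }k<i,\qquad\qquad\sum_{j>k}(c_{i+1,j}-c_{ij})\quad\text{if }k>i.$$
Both are nonnegative because the eigenvalues are ordered. A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant. Hence every $\Delta_i(1)\ge0$.

Given that $H_1$ has spectrum $B$, its eigenvector matrix has the density in the statement, up to column signs. The conclusion follows for almost every $B$, and then for every $B$ by continuity. ∎

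**Lemma D.2** *If $s'\in\mathbb R^m$ is flatter than $s$ and $m\ge r$, then $\mu(s')*\gamma_m\preceq\mu(s)*\gamma_m$.*

*Proof.* It suffices to treat smooth Lipschitz spreads. Indeed, every spread $F$ is the increasing limit of the Lipschitz spreads $\inf_z\{F(z)+j\|y-z\|\}$, and radial mollification approximates each of these uniformly.

Put $\Xi=\mathrm{diag}(s-s')$, $s(t)=s'+t(s-s')$ and $Z_t=e^{s(t)}G$. The path $y(t)=\ell(Z_t)$ is Lipschitz with a deterministic constant. For each $t$, almost surely $\dot y_a=u_a^T\Xi u_a$, where the $u_a$ are the left singular vectors of $Z_t$.

The density of $Z_t$ at $Z$ is proportional to $\exp\mathrm{tr}(AZZ^T)$, where $A=-\frac12e^{-2s(t)}$ has nonincreasing diagonal. Conditionally on $y(t)$, Lemma D.1 therefore applies with $B=\mathrm{diag}(e^{2y_1},\dots,e^{2y_r},0,\dots,0)$. It shows that $\mathbb E[\dot y_a\mid y(t)]$ is nonincreasing in $a$.

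The partial derivatives $\partial_aF(y)$ are also nonincreasing in $a$, by symmetry and convexity. They sum to zero by shift invariance. Chebyshev's sum inequality gives
$$\mathbb E\sum_a\partial_aF(y(t))\,\mathbb E[\dot y_a\mid y(t)]\ge0.$$
Integrate over $t\in[0,1]$ and use (3). ∎

### D.2 ONE GAUSSIAN FACTOR SERVES ALL LAYERS

**Lemma D.3** *In the chain (4), suppose $M_1$ is Gaussian. Replacing any of the spectra $s_2,\dots,s_K$ by flatter ones can only decrease $\mathcal L(M_K\cdots M_1)$ in the order $\preceq$.*

*Proof.* We may assume $M_1$ is standard Gaussian. Condition only on $s_2,\dots,s_K$. The law is $\eta_K*\mu(s_2)*\cdots*\mu(s_K)$, where
$$\eta_1=\gamma_{q_1},\qquad\eta_j=\eta_{j-1}*\beta_{q_{j-1},k_j}.$$
We show by induction that $\gamma_{q_j}$ divides $\eta_j$. If $q_j\le q_{j-1}$, then (3) gives $\gamma_{q_{j-1}}*\beta_{q_{j-1},q_j}=\gamma_{q_j}$. If $q_j>q_{j-1}$, then (3) shows that $\gamma_{q_j}$ divides $\gamma_{q_{j-1}}$. Either way the induction continues.

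For each $j\ge2$, the dimension $k_j$ is $q_{j-1}$ or $q_j$, so $\gamma_{k_j}$ divides $\eta_K$. By commutativity, the law can be written as $\mu(s_j)*\gamma_{k_j}*\eta'$, with $\eta'$ not depending on $s_j$. Lemmas D.2 and B.2(ii) let us flatten $s_j$. This leaves $\eta_K$ unchanged, so we can repeat the step for every other layer. ∎

### D.3 COMPLETING THE PROOF

**Part (b).** Apply Lemma D.3, with $n$ in place of $r$, to the chain that begins with $X$.

**Part (a).** By (5) and Lemma B.2(ii), it suffices to treat $J^+$ and $J^-$ separately. The first factor of $J^+$ is the Gaussian $d_{t+1}\times r$ matrix $W_{t+1}$. Leave it unchanged for now, and use Lemma D.3 to insert the PC-layers in all later factors.

Then insert the PC-layer in $W_{t+1}$, if it has one. This matrix has rank $r$, so its factor in (4) is a point mass given its singular values. Lemma B.2 applies, and no Gaussian factor is needed for this last step. The same argument works for $J^-$, whose first factor is $W_t^T$.

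**Part (c).** The case $r=1$ is trivial. By (3), $\gamma_m$ divides $\gamma_{m_*}$ whenever $m\ge m_*$. Convolve (6) with $\gamma_{m_*}$ and flatten one layer at a time. Use Lemma B.2 when $m_l=r$, and Lemmas D.2 and B.2(ii) when $m_l\ge m_*$. Since $\delta_0\preceq\gamma_{m_*}$, we obtain
$$\mathcal L(\bar J)\preceq\mathcal L(\bar J)*\gamma_{m_*}\preceq\mathcal L(J)*\gamma_{m_*}.$$
Condition numbers of invertible matrices are submultiplicative. Hence
$$\mathbb E\log\kappa(\bar J)\le\mathbb E\log\kappa(J)+\mathbb E\log\kappa(G),$$
where $G$ is Gaussian of size $m_*\times r$. Chen & Dongarra (2005) prove that for $m\ge r\ge2$, a real Gaussian $m\times r$ matrix satisfies $\mathbb E\log\kappa<\log\frac m{m-r+1}+2.258$. ∎

## E PROOF OF THEOREM 3

**Upper bound and uniqueness.** If $g$ is progressive of degree at most $2k+1$ with $g(1)=1$, then $g'$ is nonnegative on $[-1,1]$ and has integral $2$ there. We use a quadrature rule with positive weights that is exact through degree $2k+1$:

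- For even $k$, take the Gauss rule at the zeros of $P_n$. Its weight at $0$ is $2/P_n'(0)^2$.
- For odd $k$, take the Lobatto rule at $\pm1$ and the zeros of $P_n'$. Its weight at $0$ is $2/(NP_n(0)^2)$.

Discarding the other nodes gives the stated bound on $g'(0)$. Equality forces $g'$ to vanish at all other nodes, and doubly at the interior ones. This accounts for $2k$ zeros, so $g'$ is a multiple of $q_k$.

The value $q_k(0)$ equals the stated bound; for odd $k$ this uses $P_n''(0)=-NP_n(0)$. The same quadrature then gives $g_k^\star(1)=1$. The asymptotic formula follows from $P_{2j}(0)^2\sim1/(\pi j)$ and $P_{2j+1}'(0)=(2j+1)P_{2j}(0)$.

**The extremal polynomial is progressive.** Since $q_k\ge0$ on $[0,1]$ and $q_k(0)>0$, the polynomial $g_k^\star$ is a PC polynomial. It remains to prove $xq_k(x)\le g_k^\star(x)$. For $k=1$ this holds because $q_1=\frac32(1-x^2)$ is decreasing. Assume $k\ge2$.

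For even $k$, put $w=P_n$ and $\varepsilon=0$. For odd $k$, put $w=\sqrt{(1-x^2)/N}\,P_n'$ and $\varepsilon=1$. Then $q_k=T^2$ with $T=w/x$. The associated Legendre equation
$$((1-x^2)w')'+\Big(N-\frac{\varepsilon}{1-x^2}\Big)w=0$$
becomes
$$(1-x^2)T''+\Big(\frac2x-4x\Big)T'+\nu T=0,\qquad \nu=N-2-\frac\varepsilon{1-x^2}.$$
On an interval starting at $0$ where $\nu>0$, define the Sonin-type function
$$H=g_k^\star-xT^2-\frac{x(1-x^2)T'^2}{\nu}.$$
The required inequality holds wherever $H\ge0$. We have $H(0)=0$, and substituting the differential equation gives
$$H'=\frac{T'^2}{\nu}\left(3-5x^2-\frac{2\varepsilon x^2}{(1-x^2)\nu}\right).\tag{9}$$

Suppose $k$ is even. Then $\nu=N-2>0$, and (9) shows that $H$ first increases and then decreases on $[0,1]$. Also $H(1)=1-P_n(1)^2=0$. Hence $H\ge0$ throughout.

Suppose $k\ge3$ is odd, so that $N\ge20$. For $x^2\le\frac12$ we have $\nu\ge16$, and the bracket in (9) is at least $\frac12-\frac18>0$. So $H\ge0$ there.

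For $x^2\ge\frac12$, we use the addition theorem for the associated Legendre functions $P_n^j$:
$$P_n(x)^2+2\sum_{j=1}^n\frac{(n-j)!}{(n+j)!}P_n^j(x)^2=1 .$$
Its $j=1$ term is $2w^2$, so $w^2\le\frac12$. Thus $q_k\le1$ on $[1/\sqrt2,1]$, and on that interval
$$g_k^\star(x)=1-\int_x^1q_k(t)\,dt\ \ge\ x\ \ge\ xq_k(x).\qquad∎$$
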